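# Minimax Estimation of Decay Rates in High-Dimensional SARMA Models: When Strong Factors Hurt

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scalable ARMA (SARMA) model describes the lag structure of an $N$-dimensional time series by a few decay rates. Their existing high-dimensional error bound is inherited from the whole coefficient tensor and has order $\sqrt{N/T}$. This paper asks how well the decay rates themselves can be estimated. For the Gaussian one-factor model, we find the minimax rate in terms of the dimension, sample size and factor strength, outside a constant-factor window around the detection threshold. The rate is not monotone: when $N$ exceeds $T$, a stronger factor can make the decay rate harder to estimate. For a pervasive factor, consistent estimation is possible if and only if $(N-T)_+=o(T^{2/3})$. For arbitrary fixed orders and ranks and an unknown innovation covariance, we attain the rate $T^{-1/2}$ when $T\ge CN$, and show that consistency is impossible when $N\ge CT$. Rank-constrained least squares misses this rate: in the one-factor model it inflates the decay rate by the factor $1+N/T$ to first order.

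*MSC2020 subject classifications*: Primary 62M10; secondary 62C20, 62H12

## 1 Introduction

Suppose that we observe $y_1,\dots,y_T\in\mathbb R^N$ from the infinite-order vector autoregression
$$y_t=\sum_{j\ge1}A_jy_{t-j}+\varepsilon_t,\qquad A_{p+j}=\sum_{k=1}^q\omega_k^jE_k\quad(j\ge1).\tag{1.1}$$
When the tensor with slices $A_j$ has low Tucker ranks, this is the SARMA model of Huang, Li and Zheng (2024). The *decay rates* $\omega_1,\dots,\omega_q$ determine its temporal factor matrix, and they are reported and interpreted in applications. For instance, that paper reads a fitted value of $0.872$ as evidence of persistent volatility.

With its signal and spectral constants held fixed, the same paper bounds the error in $\omega$ by a multiple of $\sqrt{N/T}$, which is the error of the entire tensor. The bounds of Zheng (2022) for sparse models are likewise derived from those for the coefficient matrices. Lin et al. (2024) study quasi-likelihood estimation in fixed dimension, and Paulin and Elvira (2026) focus on forecasts. Since $\omega$ has a bounded number of entries, it is natural to ask whether it must pay for the loadings at all, and whether stronger factors make it easier to estimate. We know of no earlier treatment of either question.

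Our main result answers both for the one-factor model with factor strength $\alpha$. If $(\alpha^2+\alpha^4)T\le cN$, no estimator is consistent. If $(\alpha^2+\alpha^4)T\ge CN$, the minimax rate is given by a single formula, which has the following special cases. Here $\delta>0$ is fixed, and all rates are capped at one.

| Regime | Minimax rate |
|---|---|
| $\alpha\le1$ | $1/(\alpha\sqrt T)$ |
| $\alpha>1$ and $N\le(1-\delta)T$ | $1/\sqrt T$ |
| $\alpha>1$ and $\lvert N-T\rvert\le T/\alpha$ | $\sqrt{\alpha/T}$ |
| $\alpha>1$ and $N\ge(1+\delta)T$ | $\alpha^2/\sqrt T$ |

Strong factors are known to offset the dimension in the estimation of loadings (Lam, Yao and Bathia, 2011). The last two rows show the opposite effect for the decay rate. Our second result improves the rate $\sqrt{N/T}$ to $T^{-1/2}$ for Gaussian SARMA models of general orders and ranks. Our third identifies the bias that keeps least squares from attaining this rate.

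The proofs link the decay rate to the noise variance of a dense regression. That problem has been studied for independent observations by Dicker (2014), Janson, Barber and Candès (2017), and Verzelen and Gassiat (2018). Here the response of the regression is latent, its errors are dependent, and its signal-to-noise ratio may diverge. We also use the correspondence between interpolation and population ridge regression (see Hastie et al., 2022), and the second-moment method with truncation for spiked models (see Perry et al., 2018). The versions we need are proved below. The least squares bias is of the type found in dynamic panels by Nickell (1981), and in regressions with many weakly exogenous regressors by Mikusheva and Sølvsten (2023).

Section 2 describes the models. Section 3 gives the estimators and their error bounds, and Section 4 concludes. All proofs are in the supplement.

### 1.1 Notations

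We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j(\cdot)$ for the $j$th largest singular value. Let $\Gamma_h=\mathbb E(y_{t+h}y_t')$ and $A(z)=\sum_jA_jz^j$, and let $B$ be the backshift operator. Spectral densities are scaled so that standard white noise has density $I$. Decay rates are compared by $\operatorname{dist}(\omega,\tilde\omega)=\min_\pi\max_k|\omega_k-\tilde\omega_{\pi(k)}|$, where $\pi$ runs over permutations.

The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on the constants in the assumptions and on the failure probability $\epsilon$. They never depend on $N$, $T$ or $\alpha$.

## 2 Model

### 2.1 General formulation

In (1.1), the innovations are i.i.d. $N(0,\Sigma)$ and $y_t$ is the causal stationary solution. Non-real pairs $(\omega_k,E_k)$ occur together with their conjugates. In the notation of Huang, Li and Zheng (2024), $q=r+2s$ and the $\omega_k$ are the numbers $\lambda_i$ and $\gamma_je^{\pm\mathrm i\theta_j}$. Put $d=p+q$.

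The column space of $(A_1,A_2,\dots)$ is the *response space*, and its dimension $R$ is the response rank. The predictor rank is then at most $Rd$.

### 2.2 The one-factor model

The specification selected for realized volatilities in that paper has ranks one and orders $(p,q)=(0,1)$. With $\Sigma=I_N$, it reads
$$y_t=ax_t+\varepsilon_t,\qquad x_t=\sum_{j\ge1}\lambda^{j-1}v'y_{t-j},\qquad\|v\|=1.\tag{2.1}$$
It follows that $x_{t+1}=\phi x_t+v'\varepsilon_t$, where $\phi=\lambda+v'a$. Put $u=a/\|a\|$, $\sigma^2=1/(1-\phi^2)$ and $\nu=\sigma^2\|a\|^2$. Then
$$\Gamma_0=I+\nu uu',\qquad\Gamma_1=a(v+\phi\sigma^2a)',\qquad\Gamma_2=\phi\Gamma_1.$$
Hence $\Gamma_1^2=(\phi-\lambda+\phi\nu)\Gamma_1$, and
$$\Gamma_0\Gamma_1=(1+\nu)\Gamma_1,\qquad\Gamma_0\Gamma_2-\Gamma_1^2=\lambda\Gamma_1.\tag{2.2}$$

### 2.3 Regression interpretation

Take $u$ as the first coordinate vector. Write $y_t=(s_t,\xi_t')'$, $e_t=u'\varepsilon_t$ and $\|a\|v=(\phi-\lambda,\beta')'$. Then $\xi_t$ is standard white noise independent of $\{e_t\}$, and
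$$s_t-\phi s_{t-1}=\beta'\xi_{t-1}+e_t-\lambda e_{t-1}.\tag{2.3}$$
Thus the persistence of the response factor $s_t$ is $\phi$. The decay rate appears only in the moving-average error, beneath a regression term whose size grows with $\|a\|$. If $N$ is well below $T$, that term can be projected out. If $N$ is well above $T$, it acts as additional noise.

## 3 High-dimensional estimation

### 3.1 Estimator for the one-factor model

Suppose that $\alpha\le\|a\|\le2\alpha$ for a given $\alpha$. Let $\alpha_0$ be a large constant.

**Step 1: pilot estimates.** Split the sample into three consecutive blocks of length $\lfloor T/3\rfloor$. Let $\hat\Gamma_h^{(i)}$ be the sample autocovariances within block $i$. If $\alpha<\alpha_0$, let $f$ and $g$ be leading left and right singular vectors of $\hat\Gamma_1^{(1)}$. Otherwise let $f=g$ be a leading unit eigenvector of $\hat\Gamma_0^{(1)}$. Following (2.2), set
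$$\tilde\lambda=\frac{f'(\hat\Gamma_0^{(2)}\hat\Gamma_2^{(3)}-\hat\Gamma_1^{(2)}\hat\Gamma_1^{(3)})g}{f'\hat\Gamma_1^{(2)}g},\qquad\tilde\phi=\frac{f'\hat\Gamma_2^{(2)}g}{f'\hat\Gamma_1^{(2)}g},\qquad\tilde\nu=\frac{f'\hat\Gamma_0^{(2)}\hat\Gamma_1^{(3)}g}{f'\hat\Gamma_1^{(2)}g}-1.$$
Clip $\tilde\lambda$ and $\tilde\phi$ to the range $[\rho_0,\rho_1]$ of Assumption 1 below. If $\alpha<\alpha_0$ or $N>2T$, output $\hat\lambda=\tilde\lambda$. Otherwise continue.

**Step 2: residual variance.** Distinguish two cases:

- Case A: if $T-N\ge T/\alpha$, let $T_0=\lfloor(T-N)/2\rfloor$.
- Case B: otherwise, let $T_0=\lceil2T/\alpha\rceil$.

Let $w$ be a leading unit eigenvector of $\sum_{t\le T_0}y_ty_t'$. For the $n=T-T_0-1$ times $T_0<t<T$, let $Y$ have rows $y_t'$ and let $r$ have entries $r_t=w'y_{t+1}$. With $D=|N-n|$, define
$$(\hat V,\mu)=\begin{cases}\big(D^{-1}\min_b\|r-Yb\|^2,\ 0\big)&\text{in Case A},\\[3pt]\big(D^3(Nn)^{-1}r'(YY')^{-2}r,\ D/n\big)&\text{in Case B}.\end{cases}$$

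**Step 3: correction.** With $\psi=(\lambda+\phi\mu)/(1+\mu+\nu)$, define
$$\Lambda(\lambda,\phi,\nu)=(1+\nu)\psi^2-2\lambda\psi+\{(1-\phi^2)\nu-(\phi-\lambda)^2\}\frac{\mu^2}{(1+\mu)^2}.$$
Put $\hat\chi=(\|r\|^2/n-1)/\tilde\nu$, which estimates $(w'u)^2$. Output the positive square root of
$$\hat\lambda^2=(\hat V-1)/\hat\chi-\Lambda(\tilde\lambda,\tilde\phi,\tilde\nu),\tag{3.1}$$
after clipping it to $[\rho_0^2,\rho_1^2]$.

### 3.2 Estimator for general orders and ranks

Now let $\Sigma$ be unknown, and put $H=2Rd$. The standardized process $\Gamma_0^{-1/2}y_t$ has the same decay rates as $y_t$. For a standardized process and an orthonormal basis $U$ of its response space, define the $R\times R$ matrices
$$C_i=U'\Gamma_iU,\qquad K_{ij}=U'\Gamma_i\Gamma_j'U.\tag{3.2}$$
We estimate these matrices, although $U$ itself need not be consistently estimable.

**Step 1: directions.** Compute $\hat\Gamma_0,\dots,\hat\Gamma_H$ from the first half of the sample. Collect the $R$ leading left and right singular vectors of $\hat\Gamma_0^{-1/2}\hat\Gamma_h\hat\Gamma_0^{-1/2}$, for $1\le h\le H$, in one matrix. Premultiply it by $\hat\Gamma_0^{-1/2}$ to obtain $P$.

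**Step 2: regression.** Take the $n$ times $t$ for which $t-H,\dots,t+H$ lie in the second half. Let $Y$ have rows $y_t'$, and let $X$ have rows $(y_{t-h}'P)_{|h|\le H}$. Set
$$\hat M=\frac{X'X}{n}-\frac{X'\{I-Y(Y'Y)^{-1}Y'\}X}{n-N},$$
with blocks $\hat M_{ij}$ for $|i|,|j|\le H$.

**Step 3: normalization.** Let $\hat E$ contain the $R$ leading eigenvectors of $(\hat M_{ij})_{1\le i,j\le H}$, each divided by the square root of its eigenvalue. With $^+$ denoting the pseudo-inverse, put
$$\hat J_i=(\hat M_{-i,1},\dots,\hat M_{-i,H})\hat E,\qquad\hat C_i=\hat J_0^+\hat J_i,\qquad\hat K_{ij}=\hat J_0^+\hat M_{-i,-j}(\hat J_0^+)'.$$

**Step 4: minimum distance.** Consider all standardized processes of dimension at most $R(d+1)$ that satisfy Assumption 2 below, with all choices of $U$. Pick one that minimizes $\max_{1\le i,j\le H}(\|C_i-\hat C_i\|+\|K_{ij}-\hat K_{ij}\|)$ to within $T^{-1/2}$. Output its decay rates $\hat\omega$. The dimension of this last problem does not depend on $N$.

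### 3.3 Nonasymptotic error bounds

**Assumption 1** (One-factor class). The process follows (2.1), with $N\ge2$, $\Sigma=I_N$, $\alpha\le\|a\|\le2\alpha$ and $\lambda,\phi\in[\rho_0,\rho_1]$, where $0<\rho_0<\rho_1<1$ are constants. We call this class $\mathcal P(\alpha)$.

Define the effective sample size
$$n_*=\begin{cases}\alpha^2T,&\alpha\le1,\\[3pt](T-N)_++\dfrac{T/\alpha}{\{1+\alpha(1-T/N)_+\}^3},&\alpha>1.\end{cases}$$

**Theorem 1** (Minimax rate). *Let $N\ge2$, $T\ge1$ and $\alpha>0$.*

*(i) For every $\epsilon>0$, there are constants $\alpha_0$ and $C$ such that, if $(\alpha^2+\alpha^4)T\ge CN$, the estimator of Section 3.1 satisfies*
$$\sup_{\mathcal P(\alpha)}\mathbb P\big(|\hat\lambda-\lambda|>Cn_*^{-1/2}\big)\le\epsilon.$$

*(ii) Every estimator $\check\lambda$ satisfies $\sup_{\mathcal P(\alpha)}\mathbb P\{|\check\lambda-\lambda|\ge c(1\wedge n_*^{-1/2})\}\ge1/3$.*

*(iii) If $(\alpha^2+\alpha^4)T\le cN$, every estimator satisfies $\sup_{\mathcal P(\alpha)}\mathbb P\{|\check\lambda-\lambda|\ge(\rho_1-\rho_0)/2\}\ge1/3$.*

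A pervasive factor has loadings of order one, so that $\alpha=\sqrt N$. In that case $n_*\ge\sqrt T$ for $N\le T$, and $n_*=TN/(\sqrt N+N-T)^3$ for $N>T$. Letting $\epsilon$ tend to zero slowly in (i) gives the following.

**Corollary 1** (Pervasive factor). *As $T\to\infty$, the decay rate can be estimated uniformly consistently over $\mathcal P(\sqrt N)$ if and only if $(N-T)_+=o(T^{2/3})$.*

**Remark 1.** For $N\ge2T$, the best factor strength is $\alpha\asymp(N/T)^{1/4}$, a constant multiple of the detection threshold. It gives the rate $\sqrt N/T$. Large $\alpha$ lies outside the assumptions of Huang, Li and Zheng (2024), who bound the operator norms of the coefficients. For $\alpha>1$, the proof of (ii) holds even when $u$ and $\phi$ are known.

We turn to general orders and ranks.

**Assumption 2** (General class). The integers $p,q,R$ are fixed. For a constant $\kappa>1$, the parameters of the standardized process satisfy:

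(i) $1/\kappa\le|\omega_k|\le1-1/\kappa$, and $|\omega_k-\omega_l|\ge1/\kappa$ for $k\ne l$;

(ii) $\|A_j\|\le\kappa$ for $j\le p$, $1/\kappa\le\|E_k\|_F\le\kappa$, and $\sigma_R(A_1,A_2,\dots)\ge1/\kappa$;

(iii) $\Sigma\succeq I/\kappa$, and $\|\{I-A(z)\}^{-1}\|\le\kappa$ for $|z|\le1$.

These are the separation, signal and stability conditions behind the $\sqrt{N/T}$ bound, together with a lower bound on the weakest response factor. They are invariant under invertible linear maps of the data. In particular, the original covariance matrix may be arbitrarily ill-conditioned.

**Theorem 2** (General orders and ranks). *(i) For every $\epsilon>0$ there is a constant $C$ such that, if $T\ge CN$ and Assumption 2 holds, then $\operatorname{dist}(\hat\omega,\omega)\le CT^{-1/2}$ with probability at least $1-\epsilon$.*

*(ii) Fix two processes of equal dimension that satisfy Assumption 2, with decay rates $\omega^{(0)}\ne\omega^{(1)}$. There is a constant $C$, depending on them, such that the following holds for $N\ge CT$. For every estimator, some $N$-dimensional process satisfying Assumption 2 makes its error at least $\operatorname{dist}(\omega^{(0)},\omega^{(1)})/2$ with probability at least $1/3$.*

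Finally, let $\hat\lambda_{\rm LS}$ be the rank-constrained estimator of Huang, Li and Zheng (2024) for model (2.1). It minimizes $\sum_t\|y_t-G\sum_{j<t}\lambda^{j-1}y_{t-j}\|^2$ over $\operatorname{rank}(G)\le1$ and $\lambda\in[\rho_0,\rho_1]$.

**Proposition 1** (Bias of least squares). *Under Assumption 1, keep $\|a\|$, $\phi$ and $\lambda\in(\rho_0,\rho_1)$ fixed. If $T\to\infty$ and $N/T\to0$, then*
$$\hat\lambda_{\rm LS}=\lambda\Big(1+\frac NT\Big)+o_P(N/T)+O_P(T^{-1/2}).$$

**Remark 2.** Least squares is therefore rate-suboptimal when $\sqrt T\ll N\ll T$, and it errs towards slower decay. The volatility application has $N/T=46/495\approx0.09$. Its innovations need not be spherical or Gaussian, so this figure only indicates a possible scale of the bias.

## 4 Conclusion and discussion

The decay rates of a SARMA model have an estimation theory of their own. When $T$ is a large multiple of $N$, they can be estimated at the parametric rate. When $N\ge2T$, the one-factor model allows consistent estimation only if the factor is strong enough to be detected and weak enough to leave the moving-average error visible.

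Several questions remain. In the window $cN<(\alpha^2+\alpha^4)T<CN$, we prove only the lower bound. Our arguments use Gaussian rotation invariance, so they do not cover the sub-Gaussian innovations allowed by Huang, Li and Zheng (2024). We have also not determined the rate for diverging factor strength when $\Sigma$ is unknown.

# Supplement: Proofs

## S1 Notations and main idea: separating the noise coordinates

An event holds *w.h.p.* if its failure probability can be made arbitrarily small by enlarging the constants. We write $X=O_P(b)$ if $\|X\|\lesssim b$ w.h.p. For quadratic forms, $\hat Q=\{1+O_P(b)\}Q$ means that this relative bound holds at all arguments simultaneously. Population quantities involving estimated directions treat those directions as fixed.

Consider either model (2.1) or a standardized process under Assumption 2. Let $\mathcal V$ be the span of the rows and columns of all the $A_j$. Its dimension is at most $R(d+1)$.

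The $\mathcal V^\perp$-component of $y_t$ equals that of $\varepsilon_t$. It has identity covariance and is uncorrelated with the $\mathcal V$-component of $\varepsilon_t$, which alone drives the $\mathcal V$-component of $y_t$. So it is standard white noise, independent of the entire $\mathcal V$-component.

Suppose a bounded number of directions are computed from $y_1,\dots,y_{T_0}$. Rotate $\mathcal V^\perp$, as a function of these observations, so that $\mathcal V$ and the directions lie in the first $k$ coordinates. Here $k\le N$ is bounded and deterministic. For $t>T_0$, write
$$y_t=(z_t',\xi_t')',\qquad z_t\in\mathbb R^k.\tag{S1}$$
The rotation does not change the law of $(y_t)_{t>T_0}$. Moreover, $(\xi_t)_{t>T_0}$ is standard white noise, independent jointly of $(z_t)_{t>T_0}$ and the directions.

For fixed $h$, the second moments of $(z_t,\dots,z_{t+h})$ over $n$ consecutive times satisfy
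$$\text{sample form}=\{1+O_P(n^{-1/2})\}\times\text{population form}.\tag{S2}$$
By Lemma S6(i), it is enough that every linear combination has spectral density at most a constant times its variance. Under Assumption 2, this holds because the spectral density of $y_t$ is bounded above and below. In model (2.1), each combination is a sum $c\,x_t+\sum_{j=0}^hc_j'\varepsilon_{t+j}$ of uncorrelated terms, each of which has this property. Thus (S2) is uniform in $\alpha$.

## S2 Proof of Theorem 1

The proof uses four lemmas, which are proved in Section S3.

**Lemma S1** (Leading eigenvector). *Under Assumption 1, suppose $\alpha\ge\alpha_0$, $T_0\ge C_0$ and $\alpha^4T_0\ge C_0N$, with $\alpha_0$ and $C_0$ large. Then a leading unit eigenvector $w$ of $\sum_{t\le T_0}y_ty_t'$ satisfies $(w'u)^2\gtrsim1\wedge(\alpha^2T_0/N)$ w.h.p. The implied constant does not depend on $\alpha_0$ or $C_0$.*

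**Lemma S2** (Pilot estimates). *Under Assumption 1, suppose $(\alpha^2+\alpha^4)T/N$ and $n_*$ are sufficiently large. Then $\tilde\lambda-\lambda=O_P\{(\alpha^{-1}+\alpha^2)T^{-1/2}\}$. If $\alpha\ge\alpha_0$, then also $\tilde\phi-\phi$ and $\tilde\nu/\nu-1$ are $O_P(T^{-1/2})$.*

**Lemma S3** (Residual variance). *In Step 2 of Section 3.1, suppose $D$ is large and $D\lesssim n$. Put $\chi=(w'u)^2$. Then*
$$\hat V=V\{1+O_P(D^{-1/2})\},\qquad V=1+\chi\{\lambda^2+\Lambda(\lambda,\phi,\nu)\}.$$

**Lemma S4** (Undetectable dynamics). *Fix $k\le N$. Let $z_t=m_t+\varepsilon_t$ be a centered stationary Gaussian process in $\mathbb R^k$, with one-step predictor $m_t$ and innovation covariance $I$. Suppose that $\mathbb E\|m_t\|^2\le\theta$, and that the spectral density is within $\theta$ of $I$.*

*Let $y_t=Oz_t+(I-OO')\xi_t$, where $O$ is a uniformly random $N\times k$ orthonormal frame, $\xi_t$ is standard white noise, and $O,z,\xi$ are independent. If $\theta^2T\le cN$, the law of $y_1,\dots,y_T$ is within total variation distance $1/10$ of standard white noise.*

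**Proof of (i).** The claim is trivial for bounded $n_*$, since $\hat\lambda$ can always be kept in $[\rho_0,\rho_1]$. So let $n_*$ be large.

We have $n_*=\alpha^2T$ for $\alpha\le1$ and $n_*\le2T$ for $\alpha>1$. Also $n_*\le8T/\alpha^4$ for $\alpha>1$ and $N>2T$. Hence Lemma S2 proves the claim whenever the estimator stops at Step 1.

Now let $\alpha\ge\alpha_0$ and $N\le2T$.

- In Case A, $n>N$ and $T_0\asymp D\asymp T-N\asymp n_*$.
- In Case B, $n_*\le2T/\alpha$, so $T/\alpha$ is large. Then $n<N$, $D\asymp T/\alpha+(N-T)_+$, and $n_*\asymp T^4/(\alpha^4D^3)$.

In both cases $T_0$ and $D$ are large, $n\asymp T$, $D\lesssim T$, and $\alpha^2T_0\gtrsim\alpha N$. Lemma S1 gives $\chi\gtrsim1$. Since $\operatorname{Var}(r_t)=1+\chi\nu$, (S2) and Lemma S2 give $\hat\chi/\chi=1+O_P(T^{-1/2})$.

For $\mu\lesssim1$ and $\nu\asymp\alpha^2$, we have $\psi\lesssim\alpha^{-2}$, and therefore
$$V\lesssim1+\alpha^2\mu^2,\qquad|\partial_\lambda\Lambda|\lesssim\alpha^{-2}+\mu^2,\qquad|\partial_\phi\Lambda|+\nu|\partial_\nu\Lambda|\lesssim1+\alpha^2\mu^2.$$
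The small derivative in $\lambda$ offsets the large error of $\tilde\lambda$. By Lemma S2, inserting the pilot estimates changes $\Lambda$ by $O_P\{(1+\alpha^2\mu^2)T^{-1/2}\}$. Lemma S3 and (3.1) then yield
$$\hat\lambda^2-\lambda^2=O_P\{(1+\alpha^2\mu^2)D^{-1/2}\}.$$
In Case A this rate is $D^{-1/2}\asymp n_*^{-1/2}$. In Case B we have $\alpha\mu\gtrsim1$, so the rate is $\alpha^2D^{3/2}/T^2\asymp n_*^{-1/2}$. Since $\lambda\ge\rho_0$, part (i) follows.

**Proof of (ii).** Take $\lambda_0=\rho_0$ and $\lambda_1=\rho_0+\Delta$, with $\Delta=c(1+n_*)^{-1/2}$. By the two-point bound, it suffices to find priors on $\mathcal P(\alpha)$ with these decay rates whose data laws are within total variation distance $1/3$. We bound Kullback–Leibler divergences and use Pinsker's inequality.

For $\alpha\le1$, fix $a\perp v$ with $\|a\|=\alpha$, so that $\phi=\lambda$. Reveal the entire white noise sequence $v'y_t$. The divergence is then $\frac12\alpha^2T\sum_{j\ge0}(\lambda_1^j-\lambda_0^j)^2\lesssim n_*\Delta^2$, as required.

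For $\alpha>1$, fix $u$ and $\phi=\rho_0$, and use (2.3). Reveal the standard Gaussian vector $\xi^\circ=\sigma^{-1}\sum_{j\ge0}\phi^j\xi_{-j}$. Let $\Xi$ be the $T\times(N-1)$ matrix with rows $\xi^\circ,\xi_1,\dots,\xi_{T-1}$. Apart from the ancillary $\xi_T$, the observations are equivalent to $\Xi$ and
$$(s_1/\sigma,\ s_2-\phi s_1,\dots,s_T-\phi s_{T-1})'=\Xi\beta+\eta.$$
Here $\eta_1=\sigma^{-1}\{e_1+(\phi-\lambda)\sum_{j\ge0}\phi^je_{-j}\}$, and $\eta_t=e_t-\lambda e_{t-1}$ for $t\ge2$. The vector $\eta$ is independent of $\Xi$. Its tridiagonal covariance $\Omega_\lambda$ satisfies $\Omega_\lambda\succeq\sigma^{-2}(1-\rho_1)^2I$ and $\|\Omega_{\lambda_1}-\Omega_{\lambda_0}\|\lesssim\Delta$.

If $N$ is below a fixed constant $N_0$, fix $\beta$ of norm $\alpha$. The divergence is $O(T\Delta^2)$, and $T\le n_*+N_0$, which suffices.

If $N\ge N_0$, draw $\beta\sim N(0,2\alpha^2I/(N-1))$. For large $N_0$, we have $\alpha^2\le\|\beta\|^2\le3\alpha^2$ with probability at least $0.99$. On this event the process lies in $\mathcal P(\alpha)$. Conditioning on it changes each data law by at most $0.01$, so we may work with the unconditioned prior.

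Put $W=\Xi\Xi'$. Given $\Xi$, the observation is centered Gaussian, with covariance $\Omega_\lambda+2\alpha^2W/(N-1)\succeq c(I+\alpha^2W/N)$. For small $\Delta$, the divergence is therefore at most
$$C\Delta^2\mathcal I,\qquad\text{where}\quad\mathcal I=\mathbb E\operatorname{tr}(I+\alpha^2W/N)^{-2}.$$

It remains to show $\mathcal I\lesssim1+n_*$. Append $j$ independent Gaussian columns to $\Xi$, and call the resulting Wishart matrix $W_j$. Suppose $L=N-1+j-T\ge4$. The inverse Wishart moment formula (von Rosen, 1988) states
$$\mathbb E\operatorname{tr}W_j^{-2}=\frac{T(T+L-1)}{L(L-1)(L-3)}.$$
Eigenvalue interlacing then gives
$$\mathcal I\le j+\frac{N^2}{\alpha^4}\mathbb E\operatorname{tr}W_j^{-2}\lesssim j+\frac{N^2T(T+L)}{\alpha^4L^3}.$$

If $N-T\ge T/\alpha+8$, take $j=0$. Then $\alpha(1-T/N)\ge1/2$, and $\mathcal I\lesssim T\alpha^{-4}(1-T/N)^{-3}\asymp n_*$.

Otherwise $N\lesssim T$, and we choose $j$ so that $L=\lceil T/\alpha\rceil+8$. This gives $\mathcal I\lesssim1+(T-N)_++T/\alpha$. The right side is $O(1+n_*)$, because either $T/\alpha<1$ or $\alpha(1-T/N)_+\le9$.

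**Proof of (iii).** Apply Lemma S4 to the bivariate model with $a\perp v$, $\|a\|=\alpha$ and $\lambda=\phi\in\{\rho_0,\rho_1\}$. Its conditions hold with $\theta=C(\alpha+\alpha^2)$. The two mixtures are supported on $\mathcal P(\alpha)$ and lie within $1/5$ of each other. The two-point bound completes the proof. ∎

## S3 Proofs of Lemmas S1–S4

### S3.1 Proof of Lemma S1

Let $Y$ contain the first $T_0$ observations, and put $s=Yu$. Then $YY'=ss'+W$, where $W$ is Wishart with $N-1$ degrees of freedom. With high probability, $\|s\|^2\asymp\alpha^2T_0$ and
$$\|W-(N-1)I\|\le C(\sqrt{NT_0}+T_0)\le\|s\|^2/4.$$
The first inequality is Theorem 4.6.1 of Vershynin (2018).

Let $(\ell,h)$ be the leading eigenpair of $YY'$, so that $w=Y'h/\sqrt\ell$. Testing $YY'$ against $s$ gives $\ell\ge N-1+3\|s\|^2/4$. Hence $(s'h)^2=\ell-h'Wh\ge\|s\|^2/2$. Also $\ell\le N+2\|s\|^2$. The claim follows from $(w'u)^2=(s'h)^2/\ell$. ∎

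### S3.2 Proof of Lemma S2

Put $\tau_f^2=f'\Gamma_0f$ and $\tau_g^2=g'\Gamma_0g$. We first show that, w.h.p.,
$$|f'\Gamma_1g|\gtrsim(1\wedge\alpha)\tau_f\tau_g.\tag{S3}$$
If $\alpha\ge\alpha_0$, Lemma S1 gives $(f'a)^2\gtrsim\alpha^2\wedge(\alpha^4T/N)$. For large constants, this implies $|f'a|\ge2/\rho_0$. Then $f'\Gamma_1f=\phi\sigma^2(f'a)^2+(f'a)(f'v)\gtrsim\tau_f^2$.

Now fix $\alpha_0$ and let $\alpha<\alpha_0$. The spectral density is bounded, so Lemma S6(ii) gives $\|\hat\Gamma_1^{(1)}-\Gamma_1\|=O_P(\sqrt{N/T})$. By hypothesis, this is a small multiple of $\alpha$. Moreover,
$$\|\Gamma_1\|\ge u'\Gamma_1v=\|a\|\sigma^2(1-\phi\lambda)\gtrsim\alpha.$$
Since $f'\Gamma_1g\ge\|\Gamma_1\|-2\|\hat\Gamma_1^{(1)}-\Gamma_1\|$, (S3) holds in this case too.

Next apply (S1) with the directions $f,g$. By (S2), $f'(\hat\Gamma_h^{(2)}-\Gamma_h)g=O_P(\tau_f\tau_gT^{-1/2})$.

The $z$-part of $(\hat\Gamma_i^{(2)})'f$ estimates a vector of norm $O\{(1+\alpha)\tau_f\}$, with error $O_P\{(1+\alpha)\tau_fT^{-1/2}\}$. Given $z,f,g$, its $\xi$-part has independent centered Gaussian entries of variance $O_P(\tau_f^2/T)$. The same statements hold for $\hat\Gamma_j^{(3)}g$, with $\tau_g$ in place of $\tau_f$. The two $\xi$-parts are conditionally independent, because the blocks are disjoint. Taking the inner product gives
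$$f'(\hat\Gamma_i^{(2)}\hat\Gamma_j^{(3)}-\Gamma_i\Gamma_j)g=\tau_f\tau_g\,O_P\Big(\frac{1+\alpha^2}{\sqrt T}+\frac{\sqrt N}T\Big).$$
The second term is dominated by the first, since $N\lesssim(\alpha^2+\alpha^4)T$. As $(1\wedge\alpha)\sqrt T$ is large, (S3) also holds for the sample denominator. Dividing, and using (2.2) and $\Gamma_2=\phi\Gamma_1$, proves all three bounds. ∎

### S3.3 Proof of Lemma S3

Use (S1) to write $Y=(Z,\Xi)$, where $\Xi$ is independent of $(r,Z)$. Let $Q$ be the covariance form of $(r_t,z_t)$. Let $b_\mu$ minimize $Q(1,-b)+\mu\|b\|^2$, and put $\zeta=(1,-b_\mu)$.

*The population value.* We have $b_\mu=(w'a)(\Gamma_0+\mu I)^{-1}(v+\phi\sigma^2a)$. With $v_\perp=v-uu'v$, this is
$$b_\mu=(w'u)\Big\{(\phi-\psi)u+\frac{\|a\|}{1+\mu}v_\perp\Big\}.$$
Consequently,
$$r_t-b_\mu'y_t=w'\varepsilon_{t+1}+(w'u)\Big\{\|a\|\psi x_t+(\psi-\lambda)u'\varepsilon_t+\frac{\|a\|\mu}{1+\mu}v_\perp'\varepsilon_t\Big\}.$$
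The four terms are uncorrelated, and $\|a\|^2\|v_\perp\|^2=(1-\phi^2)\nu-(\phi-\lambda)^2$. Summing their variances gives $Q(\zeta)=V$.

Below we apply Lemma S7 to the column space of $(r,Z)$. The matrix $\Xi$ has $N-k$ columns, and replacing $N-k$ by $N$ costs a relative error $O(1/D)$.

*Case A.* The residual sum of squares is the minimum over $b$ of the squared distance from $r-Zb$ to the column space of $\Xi$. By Lemma S7(i) and (S2), it equals $DV\{1+O_P(D^{-1/2})\}$.

*Case B.* Put $W=\Xi\Xi'$ and $\hat b=Z'(YY')^{-1}r$. Then $(YY')^{-1}r=W^{-1}(r-Z\hat b)$. Hence $\hat b$ minimizes $\hat Q(1,-b)+\mu\|b\|^2$, where $\hat Q$ is the form with matrix $\mu(r,Z)'W^{-1}(r,Z)$. By Lemma S7(ii) and (S2), $\hat Q=\{1+O_P(D^{-1/2})\}Q$.

Put $\delta=(0,b_\mu-\hat b)$. Subtracting the two first-order conditions gives
$$\hat Q(\delta)+\mu\|\delta\|^2=(Q-\hat Q)(\zeta,\delta),$$
where the right side uses the associated bilinear forms. It is at most $O_P(D^{-1/2})\sqrt{Q(\zeta)Q(\delta)}$. Thus $Q(\delta)=O_P(V/D)$, and $Q(\zeta+\delta)=V\{1+O_P(D^{-1/2})\}$. Lemma S7(ii) and (S2) finally give
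$$r'(YY')^{-2}r=(r-Z\hat b)'W^{-2}(r-Z\hat b)=NnD^{-3}V\{1+O_P(D^{-1/2})\}.\qquad∎$$

### S3.4 Proof of Lemma S4

Let $\mathbb E_0$ denote expectation under white noise, and put $\gamma=\theta^2T/N$. Given $O$ and the past $(z_t)_{t\le0}$, the likelihood ratio is
$$\exp\sum_{t=1}^T\big(m_t'O'y_t-\|m_t\|^2/2\big),$$
where $m_t$ is predictable. Let $L_O$ be its average over the past. Let $\bar L_O$ be the same average with the extra factor $\mathbb 1\{\sum_t\|m_t\|^2\le M\theta T\}$. Markov's inequality gives $\mathbb E_0\bar L_O\ge1-1/M$.

For independent frames $O$ and $\tilde O$, put $\varrho=\|O'\tilde O\|$. Concentration on the sphere gives $\mathbb P(\varrho>x)\le Ce^{-cNx^2}$. We bound $\mathbb E_0(\bar L_O\bar L_{\tilde O})$ in two ways.

First, the product of two conditional likelihood ratios equals $\exp(\sum_tm_t'O'\tilde O\tilde m_t)$ times the likelihood ratio for the predictable drift $Om_t+\tilde O\tilde m_t$. The latter has mean one. Hence
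$$\mathbb E_0(\bar L_O\bar L_{\tilde O})\le e^{M\theta T\varrho}.$$

Second, let $I+\Delta_O$ be the covariance of the stacked sample given $O$. The matrix $\Delta_O\Delta_{\tilde O}$ has at most $kT$ nonzero eigenvalues, each of modulus at most $\theta^2\varrho^2$. If $\theta\varrho\le1/2$, Gaussian integration gives
$$\mathbb E_0(L_OL_{\tilde O})=\det(I-\Delta_O\Delta_{\tilde O})^{-1/2}\le e^{kT\theta^2\varrho^2}.$$
To see that the integral converges, note that $(I+x\Delta_O)^{-1}+(I+x\Delta_{\tilde O})^{-1}-I$ is nonsingular for $0\le x\le1$. By continuity it is positive definite.

Use the second bound when $\theta\varrho\le1/2$. Otherwise use the first, together with the Cauchy–Schwarz inequality. For $\bar L=\mathbb E_O\bar L_O$ and small $\gamma$, this gives
$$\mathbb E_0\bar L^2\le1+C\gamma+C\exp(CM^2\gamma T-cT/\gamma).$$
The mixture $L=\mathbb E_OL_O$ satisfies $\mathbb E_0|L-1|\le M^{-1}+(\mathbb E_0\bar L^2-1+2/M)^{1/2}$. Choose $M$ large and then $\gamma$ small. ∎

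## S4 Proof of Theorem 2

**Lemma S5** (Stable identification). *A standardized process under Assumption 2 satisfies $\sigma_R(\Gamma_1,\dots,\Gamma_H)\gtrsim1$. Two such processes, of any dimensions and with any bases in (3.2), satisfy*
$$\operatorname{dist}(\omega,\tilde\omega)\lesssim\iota:=\max_{1\le i,j\le H}\big(\|C_i-\tilde C_i\|+\|K_{ij}-\tilde K_{ij}\|\big).$$

**Proof of Theorem 2(i).** An invertible linear map of the data only rotates the standardized sample. With matching choices of singular vectors, it leaves $\hat M$ unchanged. We may therefore assume $\Gamma_0=I$. Put $\eta=\sqrt{N/T}$.

Let $P_h$ and $Q_h$ contain the left and right singular vectors from Step 1. For $h\ge1$, the columns of $\Gamma_h$ lie in the response space, so $\operatorname{rank}\Gamma_h\le R$. By Lemma S6(ii), the rank-$R$ truncation of the standardized $\hat\Gamma_h$ is within $O_P(\eta)$ of $\Gamma_h$. Hence so are $P_hP_h'\Gamma_h$ and $\Gamma_hQ_hQ_h'$.

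Let $x$ be a unit vector in the response space. For small $\eta$, Lemma S5 gives $\sum_h\|x'\Gamma_hQ_h\|^2\gtrsim1$. It also lets us write $x=\sum_h\Gamma_hc_h$ with bounded $c_h$. Then $1=\sum_hx'P_hP_h'\Gamma_hc_h+O_P(\eta)$, so $\sum_h\|P_h'x\|\gtrsim1$.

Put $F=(\Gamma_1P,\dots,\Gamma_HP)$. Since $\hat\Gamma_0^{-1/2}=I+O_P(\eta)$, we obtain w.h.p.
$$\|P\|\lesssim1,\qquad\sigma_R(F)\gtrsim1,\qquad\sigma_R(P'U)\gtrsim1.\tag{S4}$$

Now apply (S1) with the columns of $P$. The argument for Case A of Lemma S3 holds simultaneously for all linear combinations of the columns of $X$. Since $n-N\asymp T$, it gives
$$\hat M_{ij}=P'\Gamma_i'\Gamma_jP+O_P(T^{-1/2}).$$

By (S4), $\|\hat E\|\lesssim1$. The columns of $F\hat E$ lie exactly in the response space, and $(F\hat E)'F\hat E=I+O_P(T^{-1/2})$. Take $U$ to be the polar factor of $F\hat E$. Then $\hat J_i=P'\Gamma_iU+O_P(T^{-1/2})$ for $0\le i\le H$. For $i,j\ge1$,
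$$P'\Gamma_iU=(P'U)C_i,\qquad P'\Gamma_i\Gamma_j'P=(P'U)K_{ij}(P'U)'.$$
By (S4), both $\hat C_i-C_i$ and $\hat K_{ij}-K_{ij}$ are $O_P(T^{-1/2})$.

The $\mathcal V$-component of the true process has the same matrices (3.2) and is a candidate in Step 4. So the matrices of the selected process are within $O_P(T^{-1/2})$ of the true ones. Lemma S5 completes the proof.

**Proof of Theorem 2(ii).** Transform each process to have innovation covariance $I$, and apply Lemma S4 with a constant $\theta$. Assumption 2 is preserved by invertible linear maps and by appending independent white noise. The two-point bound gives the claim. ∎

**Proof of Lemma S5.** *Finitely many lags control all lags.* Put $\vartheta(z)=\prod_k(1-\omega_kz)$. Then $S(z)=\vartheta(z)U'A(z)$ is a polynomial of degree at most $d$, and
$$\Psi:=(I-A)^{-1}=I+U(\vartheta I-SU)^{-1}S.$$
Let $\pi=\det(\vartheta I-SU)=\vartheta^R\det(I-A)$. Both $\pi$ and $\pi\Psi$ are polynomials of degree at most $Rd$, and $\pi(0)=1$. Thus $\sum_i\pi_i\Gamma_{h-i}=0$ for $h>Rd$.

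The derivative of $A(z)$ is bounded on a disk slightly larger than the unit disk. By Assumption 2, $\pi$ therefore has no zeros in $|z|\le1+c$.

Suppose a sequence $(b_h)_{h\ge1}$ satisfies the recurrence with polynomial $\pi\tilde\pi$ for $h>H$. Its generating function is a polynomial of degree at most $H$, with coefficients $O(\max_{h\le H}\|b_h\|)$, divided by $\pi\tilde\pi$. Therefore
$$\sum_h\|b_h\|\lesssim\max_{h\le H}\|b_h\|.\tag{S5}$$

For a unit $x$ in the response space, the Yule–Walker equations give $x'(\Gamma_1,\Gamma_2,\dots)=x'(A_1,A_2,\dots)\mathbf T$. Here $\mathbf T\succeq cI$ is the covariance operator of the past, so the right side has norm at least a constant. Applying (S5) to $x'\Gamma_h$ proves the first claim. Applying it to the differences, once in each index, gives
$$\sum_{i\ge1}\|C_i-\tilde C_i\|+\sum_{i,j\ge1}\|K_{ij}-\tilde K_{ij}\|\lesssim\iota.\tag{S6}$$

*Recovering the inner products of the $A_j$.* Complete $U$ to an orthogonal matrix $(U,U_\perp)$. Put $\Phi_j=U'A_jU$ and $\Theta_j=U'A_jU_\perp$. As in Section S1, $U_\perp'y_t$ is standard white noise independent of $\{U'\varepsilon_t\}$. Also $(I-\Phi(z))^{-1}=U'\Psi(z)U$. Hence
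$$U'y_t=\sum_{j\ge1}B_jU_\perp'y_{t-j}+\eta_t,\qquad\eta_t=\{I-\Phi(B)\}^{-1}U'\varepsilon_t,$$
where $B_j=U'\Gamma_jU_\perp$ and $\Theta_j=B_j-\sum_{l<j}\Phi_lB_{j-l}$.

We have $B_iB_j'=K_{ij}-C_iC_j'$. The lag-$h$ autocovariance of $\eta_t$ is $C_h-\sum_jB_{j+h}B_j'$, with $C_0=I$. By (S6), these autocovariances differ between the two processes by $O(\iota)$ in total.

The spectral density of $\eta_t$ is bounded above and below, and its autoregressive coefficients are the $\Phi_j$. Its Yule–Walker equations therefore give $\|\Phi_j-\tilde\Phi_j\|\lesssim\iota$.

Now $m_{ij}=\operatorname{tr}(A_iA_j')=\operatorname{tr}(\Phi_i\Phi_j')+\operatorname{tr}(\Theta_i\Theta_j')$ is a polynomial in the $\Phi_l$ and the products $B_kB_l'$. It follows that $|m_{ij}-\tilde m_{ij}|\lesssim\iota$ for $i,j\le p+2q$.

*Recovering the decay rates.* Let $\varpi(x)=\prod_k(x-\tilde\omega_k)=\sum_i\varpi_ix^i$. For $1\le j,l\le q$,
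$$\sum_i\varpi_i\,m_{p+l+i,\,p+j}=\sum_{k,k'}\omega_k^l\,\varpi(\omega_k)\operatorname{tr}(E_kE_{k'}^*)\,\bar\omega_{k'}^{\,j}.$$
The left side vanishes when $m$ is replaced by $\tilde m$, so it is $O(\iota)$. The Vandermonde matrices on the right have bounded inverses, by Assumption 2(i). Hence $|\varpi(\omega_k)|\,\|E_k\|_F^2\lesssim\iota$.

Since the $\tilde\omega_l$ are separated, each $\omega_k$ is within $O(\iota)$ of one of them. For small $\iota$, separation of the $\omega_k$ makes this matching a bijection. For larger $\iota$ the claim is trivial. ∎

## S5 Proof of Proposition 1

Rotate so that $u$ is the first coordinate vector and $v$ lies in the first two coordinates. Let $\hat\ell$ be the loss divided by $T$, let $\ell$ be its stationary population version, and put $\eta=\sqrt{N/T}$.

*Localization.* Up to a constant, $\hat\ell-\ell$ is quadratic in $G$. Its coefficient matrices are geometrically weighted sums, over lags $i,j$, of sample autocovariance errors. By Lemma S6(ii), these errors have expected norm $O\{\eta+(i+j)/T\}$. So the coefficient matrices, and any fixed number of their $\lambda$-derivatives, are uniformly $O_P(\eta)$.

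The spectral density is bounded below, and $\hat G$ has rank one. Optimality therefore gives $\sum_j\|\hat A_j-A_j\|_F^2=O_P(\eta)(1+\|\hat G\|_F^2)$. The first two lags show that $\hat G$ and $\hat\lambda_{\rm LS}$ are consistent.

Near the truth, write $G=(1,b_2,\dots,b_N)'g'$. Split the parameters into $\theta=(\lambda,g_1,g_2,b_2)$ and $\zeta=(b_i,g_i)_{i\ge3}$, with true values $\theta^*$ and $0$. Locally, the derivatives of orders one to four are bounded for $\ell$ and are $O_P(\eta)$ for $\hat\ell-\ell$. The Hessian of $\ell$ at the truth is at least $cI$, again by the first two lags. Hence the parameter error is $O_P(\eta)$.

*Eliminating $\zeta$.* Put $S(\theta)=\nabla_\zeta\hat\ell(\theta,0)$ and $J(\theta)=\nabla_\zeta^2\ell(\theta,0)$. Since $\ell$ is even in $\zeta$, the function $S$ and its derivatives are $O_P(\eta)$. The $\zeta$-score equation gives $\hat\zeta=-J(\theta^*)^{-1}S(\theta^*)+O_P(\eta^2)$.

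At $\zeta=0$, the $\theta$-score involves only the first two series, so it is $O_P(T^{-1/2})$ at $\theta^*$. Let $J_0=\nabla^2_\theta\ell(\theta^*,0)$. Expanding the $\theta$-score equation to second order in $\hat\zeta$ gives
$$\{J_0+o_P(1)\}(\hat\theta-\theta^*)=\nabla_\theta\big(\tfrac12S'J^{-1}S\big)(\theta^*)+O_P(T^{-1/2}+\eta^3).\tag{S7}$$

At $\zeta=0$, put $X_t=\sum_{j<t}\lambda^{j-1}g'y_{t-j}$ and $r_t=y_{1t}+b_2y_{2t}-(1+b_2^2)X_t$. The matrix $J$ is diagonal, and coordinate $i\ge3$ contributes
$$\frac{1-\lambda^2}{1+b_2^2}\Big(\frac1T\sum_tr_t\sum_{j<t}\lambda^{j-1}y_{i,t-j}\Big)^2+\frac{(T^{-1}\sum_tX_ty_{it})^2}{\operatorname{Var}X_t}$$
to $\frac12S'J^{-1}S$. Here and below, population moments refer to the stationary versions of $X_t$ and $r_t$.

Given the first two series, these contributions are i.i.d. quadratic forms in Gaussian variables. Their gradients at $\theta^*$ have conditional standard deviation $O_P(1/T)$. By the ergodic theorem, their conditional mean is $T^{-1}\{\nabla\mathcal B(\theta^*)+o_P(1)\}$, where
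$$\mathcal B(\theta)=1+\frac1{1+b_2^2}\sum_{h\in\mathbb Z}\lambda^{|h|}\mathbb E(r_tr_{t-h}).$$
The right side of (S7) is thus $(N/T)\{\nabla\mathcal B(\theta^*)+o_P(1)\}+O_P(T^{-1/2})$.

*Evaluating the bias.* At $\theta^*$, $r_t=e_t$ is white noise. Let $\delta=(1,-1,0,0)'$. When $b_2=0$,
$$(1-\lambda B)r_t=y_{1t}-(g+\lambda u)'y_{t-1}.$$
The right side is constant along $\delta$, so $\partial_\delta r_t=\sum_{h\ge1}\lambda^{h-1}e_{t-h}$.

For each of the parameters $\lambda,g_1,g_2$, the derivative $\partial_jr_t$ depends only on the past. Consequently,
$$\partial_j\mathcal B=2\sum_{h\ge1}\lambda^h\mathbb E(\partial_jr_t\,e_{t-h})=2\lambda\,\mathbb E(\partial_jr_t\,\partial_\delta r_t)=\lambda(J_0\delta)_j.$$
For $b_2$, both sides vanish. Indeed, $\partial_{b_2}r_t=\varepsilon_{2t}$ is independent of $\{e_t\}$, and $b_2$ and $\delta$ move different coordinates of the fitted value.

Thus $J_0^{-1}\nabla\mathcal B(\theta^*)=\lambda\delta$. Solving (S7) and taking the first coordinate proves the proposition. ∎

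## S6 Auxiliary lemmas

The following are standard Gaussian facts, stated in the form used above.

**Lemma S6** (Sample covariances). *Consider $n$ consecutive values of a centered stationary Gaussian series.*

*(i) Suppose its dimension is bounded, and every linear combination has spectral density at most a constant times its variance. Then its sample second-moment form is $1+O_P(n^{-1/2})$ times the population form.*

*(ii) If it has dimension $N$ and bounded spectral density, then $\mathbb E\|\hat\Gamma_h-\Gamma_h\|\lesssim\sqrt{N/n}+N/n$, uniformly in $h$, where $\hat\Gamma_h$ averages $n$ products.*

*Proof.* For centered jointly Gaussian $f,g\in\mathbb R^n$, we have $\operatorname{Var}(f'g)\le2n\|\operatorname{Cov}f\|\,\|\operatorname{Cov}g\|$. Applying this entrywise after whitening proves (i).

For (ii), the Hanson–Wright inequality gives $\mathbb P\{|f'(\hat\Gamma_h-\Gamma_h)g|>x\}\le2e^{-cn(x\wedge x^2)}$ for unit vectors $f,g\in\mathbb R^N$. Take a union bound over two $1/4$-nets of size at most $9^N$, and integrate (Vershynin, 2018, Theorem 6.2.1 and Section 4.4). ∎

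**Lemma S7** (Wishart forms). *Let $\Xi$ be an $n\times m$ standard Gaussian matrix, with $D=|m-n|$ large and $D\lesssim n$. The following hold simultaneously for all $f$ in a fixed subspace of bounded dimension $k$, each with relative error $O_P(D^{-1/2})$.*

*(i) If $m<n$, the squared distance from $f$ to the column space of $\Xi$ is $(D/n)\|f\|^2$.*

*(ii) If $m>n$ and $W=\Xi\Xi'$, then $f'W^{-1}f=\|f\|^2/D$ and $f'W^{-2}f=m\|f\|^2/D^3$.*

*Proof.* We use repeatedly that a $k\times k$ Wishart matrix with $j$ degrees of freedom equals $j\{I+O_P(j^{-1/2})\}$.

(i) By rotation invariance, the form has the law of $(G'G)^{-1/2}G_1'G_1(G'G)^{-1/2}$. Here $G$ is $n\times k$ standard Gaussian and $G_1$ consists of its first $D$ rows.

(ii) Take the subspace to be the first $k$ coordinates, and split the rows of $\Xi$ into $\Xi_1,\Xi_2$ accordingly. Put $W_2=\Xi_2\Xi_2'$. The Schur complement $S=\Xi_1(I-\Xi_2'W_2^{-1}\Xi_2)\Xi_1'$ is Wishart with $D+k$ degrees of freedom. The matrix $G=W_2^{-1/2}\Xi_2\Xi_1'$ is standard Gaussian and independent of $W_2$.

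Block inversion shows that the two forms are $S^{-1}$ and $S^{-1}(I+G'W_2^{-1}G)S^{-1}$. This proves the first claim. Applying that claim to $W_2$ gives $G'W_2^{-1}G=(n/D)\{I+O_P(D^{-1/2})\}$. The second claim follows because $1+n/D=m/D$. ∎
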